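# A Variational Approach to the RIC Bound for Null-Space-Based Weighted ℓ₁ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou, Xiu, Wang, Kong and Qi introduced a weighted ℓ₁ minimization whose weights, equal to $\omega\in[0,1]$ or to $1$, are selected from the null space of the measurement matrix. Under a maximality condition on these weights, they proved that every $k$-sparse signal is recovered if the Restricted Isometry Constant (RIC) satisfies

$$\delta_{tk}<\sqrt{\frac{t-1}{t-(1-\omega^2)}}$$

for some $t>1$. The case $\omega=1$ is the bound of Cai and Zhang. We give a short, self-contained proof of this theorem under the same hypotheses. The proof minimizes one penalized quadratic function over sparse vectors and reads off a dual certificate from its gradient. It uses no splitting of a null vector by magnitude, no sparse representation of a polytope and no averaging identity. The same certificate gives a robust null space inequality with noise coefficient $1/\sqrt{1-\delta_{tk}}$ whenever $t>1$ and $\delta_{tk}<1$.

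**Keywords:** Compressed sensing, weighted ℓ₁ minimization, restricted isometry constant, null space property, dual certificate.

## 1 Introduction

Since the work of Candès and Tao [2], many recovery guarantees in compressed sensing have been expressed as bounds on the RIC of the measurement matrix. Cai and Zhang [1] found a sharp bound of high order for ℓ₁ minimization, and Zhou, Xiu, Wang, Kong and Qi [14] showed that suitable weights relax it. The purpose of this paper is to give a simpler proof of that result, which is the main theorem of [14]. We first describe the theorem and the existing proofs, and then explain our approach.

**(a) ℓ₁ minimization and RIC bounds.** Let $\Phi\in\mathbb R^{m\times n}$ with $m<n$, let $b\in\mathbb R^m$, and let $k\ge1$ be an integer. We write $\|x\|$ for the Euclidean norm of $x$ and $\|x\|_0$ for its number of nonzero entries, and call $x$ $k$-sparse if $\|x\|_0\le k$. The problem to be solved is

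$$\min\ \|x\|_0\qquad\text{s.t.}\qquad \Phi x=b. \tag{1}$$

For a positive integer $p$, the RIC $\delta_p$ is the least $\delta\ge0$ such that

$$(1-\delta)\|x\|^2\le\|\Phi x\|^2\le(1+\delta)\|x\|^2\qquad\text{for all $p$-sparse }x. \tag{2}$$

Orders that are not integers are rounded up, so $\delta_{tk}:=\delta_{\lceil tk\rceil}$. By [1], a $k$-sparse solution of (1) can be found by minimizing $\|x\|_1$ in place of $\|x\|_0$, provided that

$$\delta_{tk}<\sqrt{(t-1)/t} \tag{3}$$

for some $t>1$. For $t\ge4/3$, this constant cannot be increased uniformly in $k$.

**(b) Weighted ℓ₁ minimization and RIC bounds.** Given an index set $T_0$ and $0\le\omega\le1$, consider

$$\min\ \|x\|_{1,\mathrm w}:=\sum_{i=1}^n \mathrm w_i|x_i|\qquad\text{s.t.}\qquad\Phi x=b, \tag{4}$$

where

$$\mathrm w_i:=\begin{cases}\omega,& i\in T_0,\\ 1,& i\notin T_0.\end{cases} \tag{5}$$

Friedlander et al. [4] took $T_0$ to be a prior estimate of the support. In [14] it is determined by the null space $\mathcal N$ of $\Phi$. Put

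$$\mathcal B_1:=\{h\in\mathcal N:\|h\|_1=1\},\qquad \mathbb I(k):=\{T\subseteq\{1,\dots,n\}:|T|\le k\},$$

and let $h_T$ agree with $h$ on $T$ and vanish elsewhere. Fix any maximizer

$$(T_0,\widehat h)\in\mathop{\arg\max}_{T\in\mathbb I(k),\ h\in\mathcal B_1}\|h_T\|_1. \tag{6}$$

The weight is required to preserve the maximality of this pair:

$$\|\widehat h_{T_0}\|_{1,\mathrm w}=\max_{T\in\mathbb I(k),\ h\in\mathcal B_1}\|h_T\|_{1,\mathrm w}. \tag{7}$$

This is condition (15) of [14]. Under it, [14, Theorem 3.2] shows that (4) recovers $k$-sparse solutions of (1) if

$$\delta_{tk}<\sqrt{\frac{t-1}{t-(1-\omega^2)}}\qquad\text{for some }t>1. \tag{8}$$

**(c) Existing proofs.** The proof in [14] follows [1] and has three main steps.

1. The tail of a null vector is split at a threshold into large and small entries.
2. The small part is written as a convex combination of sparse vectors. This requires the sparse representation of a polytope [1, Lemma 1.1], which is proved there by induction on the size of the support.
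3. The inequalities (2) are applied to two families of auxiliary vectors with specially chosen coefficients, and the results are averaged through a quadratic identity.

Chen and Li [3] use this scheme for prior support information, and Traonmilin and Gribonval [10] extend its convex decomposition and identity to general cones. The shortest version we know is that of Wang, Zhang and Wang [11, Lemma 2], who state it for matrices and credit the method to Ge et al. [6]. It shortens the algebra in the third step but retains all three steps.

**(d) A new proof.** We use none of these steps. Instead, we minimize

$$\tfrac12\|\Phi x\|^2-\langle u,x\rangle+\|x_{T^c}\|_1$$

over vectors having at most $s$ nonzero entries outside $T$, where $u$ is supported in $T$. An eigenvalue estimate for one Gram matrix shows that, under the RIC bound, the minimizer uses fewer than $s$ such entries. Every coordinate can therefore be varied. The first-order conditions then say that $\Phi^\top\Phi x$ equals $u$ on $T$ and is bounded by $1$ in absolute value elsewhere. Taking its inner product with $\widehat h$ gives the estimate needed for the theorem.

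The ingredients have precedents. Row-space vectors of this kind are the dual certificates of Fuchs [5] and of Candès and Tao [2], who construct one iteratively under a different RIC condition. Bounding the support of a Lasso solution through its optimality conditions and sparse eigenvalues is familiar from Zhang and Huang [12]. The use of an unsaturated sparsity constraint parallels the use of rank deficiency by Journée et al. [8]. A sparsity-restricted Lasso is studied as an estimator by R. Y. Zhang [13]. Our eigenvalue estimate is a form of the Kantorovich inequality [7]. Our contribution is to combine these ideas so that they give (3) and (8) with no loss in the constant. We are not aware of an earlier such derivation. The proofs below do not invoke any of the cited results.

Section 2 recalls the weighted null space property and constructs the certificate. Section 3 proves the theorem and a robust null space inequality. Section 4 concludes.

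## 2 Weighted Null Space Property

We use the following form of the Weighted Null Space Property (WNSP); see [9, 14].

**Definition 2.1 (WNSP)** *The matrix $\Phi$ has the WNSP of order $k$ for a weight $\mathrm w\ge0$ if*

$$\|h_T\|_{1,\mathrm w}<\|h_{T^c}\|_{1,\mathrm w}\qquad\text{for all }T\in\mathbb I(k),\ h\in\mathcal B_1. \tag{9}$$

We recall the standard reason why (9) gives exact recovery. Let $\hat x$ be a $k$-sparse solution of $\Phi x=b$, with support $T$. By homogeneity, (9) holds for every $0\ne h\in\mathcal N$, so

$$\|\hat x+h\|_{1,\mathrm w}\ge\|\hat x\|_{1,\mathrm w}-\|h_T\|_{1,\mathrm w}+\|h_{T^c}\|_{1,\mathrm w}>\|\hat x\|_{1,\mathrm w}.$$

Thus $\hat x$ is the unique solution of (4). Since this applies to every $k$-sparse feasible vector, there is no other such vector. Hence $\hat x$ is also the unique solution of (1).

The next lemma is our only tool for establishing (9).

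**Lemma 2.2** *Let $T\in\mathbb I(k)$ be nonempty, let $u\in\mathbb R^n$ be supported in $T$, and let $s\ge1$ be an integer. Suppose that*

$$\delta:=\delta_{k+s}<\sqrt{\frac{s}{s+\|u\|^2}}. \tag{10}$$

*Then there is a vector $y=\Phi^\top\Phi x$ with $y_T=u$ and $|y_i|\le1$ for all $i\notin T$.*

**Proof.** Let $x$ minimize

$$F(x):=\tfrac12\|\Phi x\|^2-\langle u,x\rangle+\|x_{T^c}\|_1\qquad\text{subject to}\qquad\|x_{T^c}\|_0\le s.$$

A minimizer exists because the feasible set is closed, $\delta<1$, and $F(x)\ge\frac{1-\delta}2\|x\|^2-\|u\|\|x\|$ on that set. Put $y:=\Phi^\top\Phi x$, $S:=\operatorname{supp}(x)\setminus T$ and $J:=T\cup S$. Varying a coordinate in $J$ preserves feasibility, and the corresponding partial derivative of $F$ exists at $x$. It therefore vanishes:

$$y_i=u_i\quad(i\in T),\qquad\quad y_i=-\operatorname{sign}(x_i)\quad(i\in S). \tag{11}$$

Let $G$ be the Gram matrix of the columns of $\Phi$ indexed by $J$. Regarding $x$ and $y_J$ as vectors in $\mathbb R^{J}$, we have $y_J=Gx$. By (2), the eigenvalues of $G$ lie in $[1-\delta,1+\delta]$. Hence so do those of $(1-\delta^2)G^{-1}$, and the symmetric matrix $I-(1-\delta^2)G^{-1}$ has norm at most $\delta$. Therefore

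$$|S|\ \le\ \big\|y_J-(1-\delta^2)x\big\|^2\ \le\ \delta^2\|y_J\|^2\ =\ \delta^2\big(|S|+\|u\|^2\big). \tag{12}$$

The first inequality holds because, for each $i\in S$, the entry $y_i=\pm1$ has the opposite sign to $x_i$.

By (10), inequality (12) rules out $|S|=s$. Thus $|S|<s$, and $x+\varepsilon e_i$ is feasible for every $i\notin J$ and $\varepsilon\in\mathbb R$, where $e_i$ is the $i$th coordinate vector. Consequently,

$$0\le F(x+\varepsilon e_i)-F(x)=\varepsilon y_i+|\varepsilon|+\tfrac12\varepsilon^2\|\Phi e_i\|^2 .$$

Dividing by $|\varepsilon|$ and letting $\varepsilon\to0$ from both sides gives $|y_i|\le1$. Together with (11), this proves the lemma. □

## 3 The RIC Bound

We begin with the choice of $\omega$. Let $M:=\|\widehat h_{T_0}\|_1>0$ be the optimal value in (6). Since $\|\widehat h_{T_0}\|_{1,\mathrm w}=\omega M$, condition (7) says exactly that

$$\|h_T\|_{1,\mathrm w}\le\omega M\qquad\text{for all }T\in\mathbb I(k),\ h\in\mathcal B_1. \tag{13}$$

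As observed in [14], this holds whenever $\gamma_\Phi\le\omega\le1$, where

$$\gamma_\Phi:=\frac1M\ \max_{T\in\mathbb I(k)\setminus\{T_0\},\ h\in\mathcal B_1}\|h_T\|_1\ \le\ 1 .$$

Indeed, the left side of (13) equals $\omega\|h_{T_0}\|_1\le\omega M$ if $T=T_0$, and is at most $\|h_T\|_1\le\gamma_\Phi M$ otherwise. The theorem covers these values of $\omega$ and all others that satisfy (7).

**Theorem 3.1 (Zhou, Xiu, Wang, Kong and Qi [14, Theorem 3.2])** *Let $0\le\omega\le1$, and let the weight $\mathrm w$ defined by (5) and (6) satisfy (7). If*

$$\delta_{tk}<\sqrt{\frac{t-1}{t-(1-\omega^2)}}$$

*for some $t>1$, then $\Phi$ has the WNSP of order $k$. Consequently, any $k$-sparse solution of $\Phi x=b$ is the unique solution of both (4) and (1). In particular, every $k$-sparse solution of (4) solves (1).*

**Proof.** The assumed bound is strict, so it remains true with some $\rho>\omega$ in place of $\omega$. Put $s:=\lceil tk\rceil-k$ and $u:=\rho\operatorname{sign}(\widehat h_{T_0})$, with $\operatorname{sign}(0)=0$. Then $s\ge(t-1)k>0$ and $\|u\|^2\le\rho^2k$, so

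$$\delta_{k+s}^2<\frac{t-1}{t-1+\rho^2}\le\frac{s}{s+\|u\|^2}.$$

Let $y$ be given by Lemma 2.2 with $T=T_0$. Since $\Phi\widehat h=0$,

$$0=\langle y,\widehat h\rangle\ge\rho\|\widehat h_{T_0}\|_1-\|\widehat h_{T_0^c}\|_1=(1+\rho)M-1 .$$

Hence $(1+\omega)M<1$. For $T\in\mathbb I(k)$ and $h\in\mathcal B_1$, we use in turn (13), this inequality and (6) to obtain

$$2\|h_T\|_{1,\mathrm w}\ \le\ 2\omega M\ <\ 1-(1-\omega)M\ \le\ 1-(1-\omega)\|h_{T_0}\|_1\ =\ \|h\|_{1,\mathrm w}. \tag{14}$$

Subtracting $\|h_T\|_{1,\mathrm w}$ gives (9). The recovery statements were deduced from (9) in Section 2. □

The chain (14) is a condensed form of the reduction in [14, Lemma 3.1(i), (iii)]. For $\omega=1$, condition (7) holds automatically, so the argument also proves the Cai–Zhang bound (3) for every $t>1$.

The proof explains the form of the bound. Suppose the minimizer used all of its $s$ available entries, and take $s=(t-1)k$ and $\rho=\omega$ for simplicity. Then $y_J$ would have $(t-1)k$ entries of size $1$ whose signs oppose those of $x$, and at most $k$ further nonzero entries, each of size $\omega$. The opposing entries would carry at least the fraction $(t-1)/(t-1+\omega^2)$ of $\|y_J\|^2$. By (12), they can carry at most the fraction $\delta^2$.

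The certificate also applies to vectors outside the null space. The following consequence is not needed for Theorem 3.1.

**Corollary 3.2** *Let $t>1$ and $\delta:=\delta_{tk}<1$. For all $h\in\mathbb R^n$ and $T\in\mathbb I(k)$,*

$$\|h_T\|\le\frac{\delta}{\sqrt{(1-\delta^2)(t-1)}}\,\frac{\|h_{T^c}\|_1}{\sqrt k}+\frac{\|\Phi h\|}{\sqrt{1-\delta}}. \tag{15}$$

**Proof.** We may assume that $h_T\ne0$. Take any $r>0$ with $\delta^2r^2<(1-\delta^2)(t-1)k$. Then $u:=rh_T/\|h_T\|$ and $s:=\lceil tk\rceil-k$ satisfy (10). For the vectors $x$ and $y$ constructed in the proof of Lemma 2.2, relations (11) and (2) give

$$\|\Phi x\|^2=\langle x,y\rangle=\langle x,u\rangle-\|x_{T^c}\|_1\le r\|x\|\le\frac{r\|\Phi x\|}{\sqrt{1-\delta}} .$$

Hence $\|\Phi x\|\le r/\sqrt{1-\delta}$, and

$$r\|h_T\|-\|h_{T^c}\|_1\le\langle y,h\rangle=\langle\Phi x,\Phi h\rangle\le\frac{r\|\Phi h\|}{\sqrt{1-\delta}} .$$

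Divide by $r$ and let $1/r$ decrease to $\delta/\sqrt{(1-\delta^2)(t-1)k}$. □

The first coefficient in (15) is that of [11, Lemma 2]. The coefficient of $\|\Phi h\|$ there, which is also used in [13] for $t\ge4/3$, is $2/((1-\delta)\sqrt{1+\delta})$. Ours is $\sqrt{1-\delta^2}/2$ times that value. The proof of (15) does not use $m<n$, and over all matrices our coefficient cannot be lowered: equality holds when $\Phi=\sqrt{1-\delta}\,I$ and $h$ is supported in $T$.

## 4 Conclusion

We have proved the RIC bound of [14] for every $t>1$ and every weight permitted by the original theorem. The threshold splitting, the polytope lemma and the averaging identity are replaced by the first-order conditions of one minimization problem and the estimate (12). The same argument gives the Cai–Zhang bound and the robust inequality (15). The auxiliary minimization serves only to prove that a certificate exists. It does not address the computation of $T_0$, for which [14] develops a separate reweighted algorithm.

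## References

[1] Cai T.T. & Zhang A. (2014) Sparse Representation of a Polytope and Recovery of Sparse Signals and Low-rank Matrices. *IEEE Trans. Inform. Theory*, **60**, 122–132.

[2] Candès E.J. & Tao T. (2005) Decoding by Linear Programming. *IEEE Trans. Inform. Theory*, **51**, 4203–4215.

[3] Chen W. & Li Y. (2016) Recovery of Signals under the High Order RIP Condition via Prior Support Information. arXiv:1603.03464.

[4] Friedlander M.P., Mansour H., Saab R. & Yilmaz Ö. (2012) Recovering Compressively Sampled Signals Using Partial Support Information. *IEEE Trans. Inform. Theory*, **58**, 1122–1134.

[5] Fuchs J.-J. (2004) On Sparse Representations in Arbitrary Redundant Bases. *IEEE Trans. Inform. Theory*, **50**, 1341–1344.

[6] Ge H., Wen J., Chen W., Weng J. & Lai M.-J. (2018) Stable Sparse Recovery with Three Unconstrained Analysis Based Approaches. Preprint, as cited in [11].

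[7] Horn R.A. & Johnson C.R. (2013) *Matrix Analysis*, 2nd edition. Cambridge University Press.

[8] Journée M., Bach F., Absil P.-A. & Sepulchre R. (2010) Low-Rank Optimization on the Cone of Positive Semidefinite Matrices. *SIAM J. Optim.*, **20**, 2327–2351.

[9] Khajehnejad M.A., Xu W., Avestimehr A.S. & Hassibi B. (2009) Weighted ℓ₁ Minimization for Sparse Recovery with Prior Information. *IEEE International Symposium on Information Theory*, 483–487.

[10] Traonmilin Y. & Gribonval R. (2015) Stable Recovery of Low-dimensional Cones in Hilbert Spaces: One RIP to Rule Them All. arXiv:1510.00504.

[11] Wang W., Zhang F. & Wang J. (2019) Low-rank Matrix Recovery via Regularized Nuclear Norm Minimization. arXiv:1903.01053.

[12] Zhang C.-H. & Huang J. (2008) The Sparsity and Bias of the Lasso Selection in High-dimensional Linear Regression. *Ann. Statist.*, **36**, 1567–1594.

[13] Zhang R.Y. (2026) Sharp Restricted Isometry Thresholds for Global Minima of Rank-Restricted Matrix LASSO. arXiv:2608.29018.

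[14] Zhou S., Xiu N., Wang Y., Kong L. & Qi H.-D. (2016) A Null-Space-Based Weighted ℓ₁ Minimization Approach to Compressed Sensing. *Information and Inference*, **5**, 76–102.
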